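\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\re}{\operatorname{Re}}

\title[Products of positive maps and undecidability]{Entanglement detection by products of positive maps is undecidable in a large fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A positive map applied to one part of a bipartite state is an entanglement test, and the states that pass all such tests are the separable ones. We study the tests obtained by applying positive maps, of unrestricted output dimension, to several parts at once. For every large enough fixed $m$, we prove that no algorithm decides whether a state on $\C^2\otimes\C^2\otimes\C^m$ with rational entries stays positive under all pairs of positive maps on the two qubits. These states form a convex body that is neither computable nor semialgebraic. The same holds for pairs of $k$-positive maps on $n\times n$ matrices, when $k<n$ and $m$ is large in terms of $k$, and for products of positive maps on a large enough fixed number of qubits.

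We also show that two positive maps on a qubit, with values in a $\mathrm{II}_1$ factor and in its commutant, can detect entanglement that every product of matrix-valued positive maps on the individual qubits misses.

Finally, when the number of qubits is part of the input, the problem stays undecidable under the promise that the state is either undetected or almost perfectly distinguishable from every undetected state.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A standard way to certify entanglement is to apply a positive map to one part of a state and to find a negative eigenvalue. The transposition was the first map used for this purpose \cite{per}. It accounts for all positive maps from $2\times2$ matrices to matrices of size at most three, and it fails to do so for larger outputs \cite{sto,wor}. No comparable structure theorem is known when the output is large, even if the input is a single qubit.

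Collins, Hayden and Nechita \cite{chn} explored this regime of small input and large output. They built $k$-positive maps with values in a free product of von Neumann algebras and approximated them by random matrices. They then asked for a description of the states that pass all the tests in their family; see \cite{lee} for recent progress. Their work suggests two questions about any family of tests. Can the states that pass be described? And can maps with values in a von Neumann algebra always be traded for maps with values in matrices?

If one allows all $k$-positive maps on one subsystem, both answers are positive. The states that pass are those of Schmidt number at most $k$, and outputs of bounded size suffice \cite{hhh,tho}. In this paper we show that both answers are negative as soon as maps act on two subsystems, provided the rest of the system is large enough. It is enough for the two subsystems to be qubits.

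To be precise, write $M_n$ for the $n\times n$ complex matrices. A linear map $\Phi$ on $M_n$ is \emph{$k$-positive} if $\Phi\otimes\id_k$ preserves positivity. Define
\begin{align*}
\mathcal K_{n,k,m}&=\{\text{states $\rho$ on }\C^n\otimes\C^n\otimes\C^m : [\Phi\otimes\Psi\otimes\id_m](\rho)\geq0\text{ for all $k$-positive }\Phi,\Psi\},\\
\mathcal L_N&=\{\text{states $\rho$ on }(\C^2)^{\otimes N} : [\Phi_1\otimes\cdots\otimes\Phi_N](\rho)\geq0\text{ for all positive }\Phi_1,\dots,\Phi_N\}.
\end{align*}
Here the maps take values in matrix algebras of arbitrary size. Both sets are compact and convex, and both contain the fully separable states. If the outputs were restricted to size three, $\mathcal L_N$ would just be the set of states all of whose partial transposes are positive. We call a matrix \emph{rational} if its entries lie in $\mathbb Q(\mathrm i)$. Our main result is the following.

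\begin{theorem}\label{thm:main}
There are constants $m_0$ and $N_0$ with the following property. Let $\mathcal K$ be any one of the sets $\mathcal K_{n,k,m}$ with $1\leq k<n$ and $m\geq m_0k^2$, or any one of the sets $\mathcal L_N$ with $N\geq N_0$.
\begin{enumerate}
\item Deciding whether a rational state belongs to $\mathcal K$ is Turing equivalent to the halting problem.
\item No algorithm, given a rational state and a rational $\varepsilon>0$, computes the trace distance from that state to $\mathcal K$ to within $\varepsilon$.
\item The set $\mathcal K$ is not semialgebraic.
\end{enumerate}
\end{theorem}

All dimensions are fixed in this statement, and only the entries of the state vary. By contrast, full separability itself is decidable, by quantifier elimination. The theorem also shows that the output dimension needed to detect a detectable state has no computable bound in terms of the entries of that state.

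The second result concerns von Neumann algebras. If positive maps $\Phi,\Psi:M_2\to\mathcal B(\mathcal H)$ have commuting ranges, then $(\Phi\cdot\Psi)(A\otimes A')=\Phi(A)\Psi(A')$ is positive on separable matrices, so it is an entanglement test as well.

\begin{theorem}\label{thm:vn}
For every $N\geq N_0$ there are a state $\rho\in\mathcal L_N$, a $\mathrm{II}_1$ factor $\mathcal N\subset\mathcal B(\mathcal H)$, and positive maps $\Phi:M_2\to\mathcal N$ and $\Psi:M_2\to\mathcal N'$ such that $[(\Phi\cdot\Psi)\otimes\id](\rho)$ is not positive.
\end{theorem}

In a fixed dimension, undecidability can only come from states close to the boundary. The third result removes this feature, at the price of letting the number of qubits vary.

\begin{theorem}\label{thm:gap}
There is an algorithm which, given a Turing machine $\mathsf M$ and a rational $\varepsilon>0$, outputs an integer $N$ and a rational $N$-qubit state $\rho$ such that:
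\begin{enumerate}
\item if $\mathsf M$ does not halt, then $\rho\in\mathcal L_N$;
\item if $\mathsf M$ halts, then $\frac12\|\rho-\sigma\|_1\geq1-\varepsilon$ for every $\sigma\in\mathcal L_N$.
\end{enumerate}
\end{theorem}

All three results rest on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}, which we use as a black box. We add two constructions. The first shows that one positive map on a qubit, helped by a finite dimensional system on which nothing is done, can simulate any finite family of binary observables. This turns Bell inequalities into quantum states. The second stores an arbitrary nonlocal game in five rational parameters of a Bell scenario of fixed size.

Several earlier results show that the cone of positive maps is complicated. Many maps are needed to detect all robustly entangled states \cite{asz}, and the cone has no semidefinite description outside the smallest dimensions \cite{faw}. The positive maps on $M_2$ are not generated by those of bounded output dimension \cite{net}. A variant of tensor-stable positivity, in which the number of tensor factors is unbounded, is undecidable \cite{end}. For several parties, full separability is characterized by maps that are positive on product states \cite{hhh2}, and these need not be products of maps. Products of positive maps, applied to quantum states, generate only quantum correlations. This observation appears in \cite{bar,aci,sai}, and it is the idea behind Lemma \ref{lem:enc} below.

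The closest precedent for our second construction is due to Fu, Miller and Slofstra \cite{fms}. They proved that exact membership in a set of quantum correlations of fixed size is undecidable, and thereby restricted the descriptions that such a set can have. This does not by itself prevent the set from being approximated to any precision, which is what we have to rule out. Storing an instance in the digits of a coefficient is an idea that we take from the work of Cubitt, P\'erez-Garc\'ia and Wolf on the spectral gap \cite{cpw}.

Section \ref{sec:facts} fixes notation and states the results that we quote. Section \ref{sec:encoding} encodes Bell inequalities as states, and Section \ref{sec:fixed} reduces all games to one scenario. The three theorems are proved in Section \ref{sec:proofs}.

\section{Positive maps and correlations: notation and facts}\label{sec:facts}

\subsection{Positive maps}

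The Choi matrix of $\Phi:M_n\to\mathcal B(\mathcal H)$ is $C_\Phi=\sum_{a,b}E_{ab}\otimes\Phi(E_{ab})$, where the $E_{ab}$ are the matrix units. The map $\Phi$ is $k$-positive if and only if $(P\otimes1)C_\Phi(P\otimes1)\geq0$ for every projection $P\in M_n$ of rank $k$; see \cite[Proposition 2.1]{chn}.

A matrix on $\C^n\otimes\C^d$ has \emph{Schmidt number at most $k$} if it is a sum of matrices $\xi\xi^*$ with $\xi$ of Schmidt rank at most $k$. Such a matrix stays positive under $\Phi\otimes\id_d$ when $\Phi$ is $k$-positive. A matrix on a tensor product of several spaces is \emph{fully separable} if it is a sum of tensor products of positive matrices. The identity is an interior point of the fully separable cone.

We use the Tarski--Seidenberg theorem in two ways \cite{bpr}. A set defined from semialgebraic sets by a first-order formula is semialgebraic. Also, first-order sentences about real numbers with rational coefficients are decidable.

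The following elementary fact will be used several times.

\begin{lemma}\label{lem:pen}
Let $g,h$ be continuous real functions on a compact space, with $h\geq0$ everywhere and $g>0$ on $\{h=0\}$. Then $g+Rh>0$ everywhere for all large $R$.
\end{lemma}

\begin{proof}
The open sets $\{g+Rh>0\}$ increase with $R$ and cover the space.
\end{proof}

\subsection{Correlations and games}

Let $\mathcal Q_s$ be the closure of the set of real matrices
$$c=\big(\langle\psi,(u_i\otimes v_j)\psi\rangle\big)_{0\leq i,j\leq s}.$$
Here $u_0=1$ and $v_0=1$, the other $u_i,v_j$ are self-adjoint contractions on finite dimensional spaces, and $\psi$ is a unit vector. This is the compact convex set of quantum correlations with $s$ binary measurements per party. Put $\langle B,c\rangle=\sum_{i,j}B_{ij}c_{ij}$. We call a real matrix $B$ \emph{valid} if $\langle B,c\rangle\geq0$ on $\mathcal Q_s$, that is, if $\sum B_{ij}u_i\otimes v_j\geq0$ for all $u_i,v_j$ as above. By convexity it is enough to check this for \emph{symmetries}, that is, for self-adjoint unitaries.

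A \emph{tracial algebra} $(\mathcal M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. It is \emph{embeddable} if it has a trace-preserving embedding into a tracial ultraproduct of matrix algebras. If $\mathcal M$ is embeddable, so are $M_n\otimes\mathcal M$ and the nonzero corners of $\mathcal M$, with their normalized traces.

\begin{theorem}[{Kim, Paulsen and Schafhauser \cite[Section 3]{kps}}]\label{thm:kps}
Let $P(a,b|x,y)$ be a correlation with $P(a,b|x,x)=0$ for $a\neq b$. It is a limit of finite dimensional quantum correlations if and only if $P(a,b|x,y)=\tau(p_{xa}p_{yb})$ for projections in an embeddable algebra satisfying $\sum_ap_{xa}=1$.
\end{theorem}

In particular, the points $c\in\mathcal Q_s$ with $c_{ii}=1$ for all $i$ are exactly the matrices $(\tau(u_iu_j))$, where $u_0=1,u_1,\dots,u_s$ are symmetries in an embeddable algebra.

A \emph{game} will consist of finite sets $\mathsf X$ of questions and $\mathsf A$ of answers, together with a set $\mathsf E\subset(\mathsf X\times\mathsf A)^2$ of losing pairs. We require that $\mathsf E$ contain $((x,a),(x,b))$ whenever $a\neq b$. A \emph{solution} of the game in $\mathcal M$ is a family of projections $(p_v)_{v\in\mathsf X\times\mathsf A}$ such that $\sum_ap_{xa}=1$ for all $x$, and $p_vp_w=0$ for all $(v,w)\in\mathsf E$.

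\begin{theorem}[{$\mathrm{MIP}^*=\mathrm{RE}$, synchronous form \cite{mip,vid}}]\label{thm:mip}
There is an algorithm that assigns a game to each Turing machine $\mathsf M$, with the following properties.
\begin{enumerate}
\item If $\mathsf M$ halts, the game has a solution in a matrix algebra.
\item If $\mathsf M$ does not halt, every finite dimensional quantum strategy loses with probability at least $1/2$ on some pair of questions.
\item For some $\mathsf M$ that does not halt, the game has a solution in a tracial algebra.
\end{enumerate}
\end{theorem}

Part (3) is the usual consequence of the first two parts. Perfect commuting strategies give solutions in tracial algebras \cite{psstw}, and the games without perfect commuting strategies can be enumerated \cite{npa}, while the machines that do not halt cannot. By Theorems \ref{thm:kps} and \ref{thm:mip},
\begin{equation}\label{eq:halt}
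\mathsf M\text{ halts}\iff\text{its game has a solution in an embeddable algebra.}
\end{equation}

\section{Bell inequalities as quantum states}\label{sec:encoding}

We first describe two kinds of tuples of matrices. One kind turns valid inequalities into states that pass all tests, and the other kind does the reverse. We then construct tuples for which the two operations are almost inverse to each other. Throughout this section $s\geq2$.

\subsection{Encoders and decoders}

Let $\Sigma_k$ be the compact set of states on $\C^n\otimes\C^d$ whose marginal on $\C^n$ has rank at most $k$.

\begin{definition}
Let $T=(T_0,\dots,T_s)$ and $W=(W_0,\dots,W_s)$ be tuples of Hermitian matrices on $\C^n\otimes\C^d$. We call $T$ a \emph{$k$-encoder} if $T_0+T_j$ and $T_0-T_j$ have Schmidt number at most $k$ for $1\leq j\leq s$. We call $W$ a \emph{$k$-decoder} if
$$g_W(\sigma):=\Tr(\sigma W_0)-\sum_{j=1}^s\|\sigma^{1/2}W_j\sigma^{1/2}\|_1\geq0\qquad\text{for all }\sigma\in\Sigma_k.$$
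\end{definition}

Both conditions are first-order, so they can be decided for rational tuples. If we add $\eta I$ to $T_0$ or to $W_0$, with $\eta>0$, the condition survives all small perturbations. Rational encoders and decoders are therefore dense among all encoders and decoders. The same remarks apply to \emph{fully separable encoders} on several qubits, meaning those for which every $T_0\pm T_j$ is fully separable.

For a real matrix $B$ and a Hermitian matrix $\rho$ on $(\C^n\otimes\C^d)^{\otimes2}$, put
$$Y_T(B)=\sum_{i,j=0}^sB_{ij}\,T_i\otimes T_j,\qquad B_W(\rho)=\big(\Tr[(W_i\otimes W_j)\rho]\big)_{0\leq i,j\leq s}.$$
Then
\begin{equation}\label{eq:gram}
B_W(Y_T(B))=GBG^\top,\qquad\text{where }G_{ij}=\Tr(W_iT_j).
\end{equation}
We say that $\rho$ \emph{passes all $k$-tests} if $[\Phi\otimes\id_d\otimes\Psi\otimes\id_d](\rho)\geq0$ for all matrix-valued $k$-positive maps $\Phi,\Psi$. Such a $\rho$ is in particular positive.

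\begin{lemma}\label{lem:enc}
If $B$ is valid and $T$ is a $k$-encoder, then $Y_T(B)$ passes all $k$-tests. If $B$ is valid and $T$ is a fully separable encoder on qubits, then $Y_T(B)$ stays positive under every product of positive maps on the individual qubits.
\end{lemma}

\begin{proof}
In both cases, let $a_j$ and $b_j$ be the images of $T_j$ under the maps applied to the first and to the second half of the system. Then $-a_0\leq a_j\leq a_0$, so $a_j=a_0^{1/2}u_ja_0^{1/2}$ for self-adjoint contractions $u_j$ with $u_0=1$. Likewise $b_j=b_0^{1/2}v_jb_0^{1/2}$. The image of $Y_T(B)$ is
\[(a_0\otimes b_0)^{1/2}\Big(\sum_{i,j}B_{ij}\,u_i\otimes v_j\Big)(a_0\otimes b_0)^{1/2}\geq0.\qedhere\]
\end{proof}

Given $W$, let $\phi_j:M_n\to M_d$ be the map with Choi matrix $W_j^\top$. Let $\Omega=\sum_ae_a\otimes e_a\in\C^d\otimes\C^d$. Checking on elementary tensors gives
\begin{equation}\label{eq:omega}
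\langle\Omega,[\phi_j\otimes\id_d](Y)\,\Omega\rangle=\Tr(W_jY)\qquad(Y\in M_n\otimes M_d).
\end{equation}

\begin{lemma}\label{lem:dec}
Let $W$ be a $k$-decoder.
\begin{enumerate}
\item For self-adjoint contractions $u_0=1,u_1,\dots,u_s$ on any Hilbert space $\mathcal H$, the map $\Phi_u(A)=\sum_j\phi_j(A)\otimes u_j$ is $k$-positive.
\item If $\rho$ passes all $k$-tests, then $B_W(\rho)$ is valid.
\end{enumerate}
\end{lemma}

\begin{proof}
The Choi matrix of $\Phi_u$ is $\sum_jW_j^\top\otimes u_j$. Let $\xi\in P\C^n\otimes\C^d\otimes\mathcal H$ be a unit vector, where $P$ has rank $k$. Its marginal $\sigma$ on $\C^n\otimes\C^d$ lies in $\Sigma_k$, and so does $\sigma^\top$. Write $\xi=(\sigma^{1/2}\otimes U)\sum_\alpha e_\alpha\otimes e_\alpha$ with a partial isometry $U:\C^{nd}\to\mathcal H$. For $j\geq1$,
$$|\langle\xi,(W_j^\top\otimes u_j)\xi\rangle|=\big|\Tr[\sigma^{1/2}W_j^\top\sigma^{1/2}(U^*u_jU)^\top]\big|\leq\|\sigma^{1/2}W_j^\top\sigma^{1/2}\|_1.$$
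Hence $\langle\xi,C_{\Phi_u}\xi\rangle\geq g_W(\sigma^\top)\geq0$, which proves (1).

For (2), take $u_i,v_j,\psi$ as in the definition of $\mathcal Q_s$. Evaluate $[\Phi_u\otimes\id_d\otimes\Phi_v\otimes\id_d](\rho)$ on the vector $\Omega\otimes\Omega\otimes\psi$, with the factors suitably reordered. By \eqref{eq:omega} the result is $\sum_{i,j}B_W(\rho)_{ij}\langle\psi,(u_i\otimes v_j)\psi\rangle$, and it is non-negative.
\end{proof}

\subsection{The qubit case}

The next theorem is the main construction of this section. It uses $s$ great circles through the poles of the Bloch sphere, one for each observable. On the $j$-th circle, with real homogeneous coordinates $(x,y)$, the decoder will produce a non-negative multiple of the positive operator $x^2+y^2+2xy\,u_j$. The circles meet only at the poles, where this operator does not depend on $u_j$.

\begin{theorem}\label{thm:gadget}
Let $r=s+1$ and $d=2^r$, and identify $\C^2\otimes\C^d$ with $r+1$ qubits. For every $\varepsilon>0$ there are a fully separable encoder $T$ and a $1$-decoder $W$ on this space such that $|\Tr(W_iT_j)-\delta_{ij}|<\varepsilon$ for $0\leq i,j\leq s$.
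\end{theorem}

\begin{proof}
\emph{Step 1: curves of product vectors.} Let $\omega_j=e^{\mathrm i\pi j/s}$ for $1\leq j\leq s$. For real $x,y$, set
$$v_j(x,y)=xe_0+\omega_jye_1,\qquad w_j(x,y)=\bigotimes_{l=1}^r\big(xe_0+(-1)^{\delta_{jl}}ye_1\big),\qquad z_j=v_j\otimes w_j.$$
Expand
$$w_j(x,y)=x^rf_0+\sum_{i=1}^{r-1}x^{r-i}y^if_{j,i}+y^rf_r.$$
The vectors $f_0=e_0^{\otimes r}$ and $f_r=-e_1^{\otimes r}$ do not depend on $j$. Indexing the standard basis by subsets $S\subset\{1,\dots,r\}$, we have $f_{j,i}=\sum_{|S|=i}(-1)^{[j\in S]}e_S$.

All these vectors are linearly independent. It suffices to check this for a fixed $i$. A relation $\sum_{j\leq s}a_jf_{j,i}=0$ implies that $\sum_{j\in S}a_j$ is the same for all $S$ of size $i$, where we set $a_r=0$. Comparing two sets that differ by exchanging $j$ and $r$ gives $a_j=0$.

Let $F\subset\C^d$ be the span of these vectors. For $h\in\C^d$, write $h_0,h_{j,i},h_r$ for the coordinates in this basis of the orthogonal projection of $h$ onto $F$. For $v\in\C^2$, write $v=(\xi,\zeta)$. A real function of $(v,h)$ that is a Hermitian form in each variable equals $\langle v\otimes h,A(v\otimes h)\rangle$ for a unique Hermitian matrix $A$. We denote this function by $A[v,h]$.

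\emph{Step 2: equations for the curves.} Define
\begin{align*}
A_1[v,h]={}&\sum_{j=1}^s\sum_{i=1}^{r-2}\Big(|\zeta h_{j,i}-\omega_j\xi h_{j,i+1}|^2+|\bar\zeta h_{j,i}-\bar\omega_j\bar\xi h_{j,i+1}|^2\Big)+\|v\|^2\operatorname{dist}(h,F)^2\\
&+\Big|\zeta h_0-\xi\sum_j\omega_jh_{j,1}\Big|^2+\Big|\xi h_r-\zeta\sum_j\bar\omega_jh_{j,r-1}\Big|^2,\\
A_2[v,h]={}&|\xi|^2\sum_j\big(|h_{j,1}|^2-\re(\bar h_0h_{j,2})\big)+|\zeta|^2\sum_j\big(|h_{j,r-1}|^2-\re(\bar h_rh_{j,r-2})\big).
\end{align*}
Both forms vanish on every $z_j(x,y)$, and $A_1[v,h]\geq0$ everywhere. Suppose that $v\neq0$ and $A_1[v,h]=0$, so that $h\in F$. There are three cases.

If $\xi\zeta\neq0$, put $t_j=\bar\omega_j\zeta/\xi$. Then $h_{j,i+1}=t_jh_{j,i}=\bar t_jh_{j,i}$. Since $r\geq3$, all the $h_{j,i}$ vanish unless $t_j$ is real, and $t_j$ is real for at most one $j$. The last two terms of $A_1$ then determine $h_0$ and $h_r$. If no $t_j$ is real, we get $h=0$. If $t_j$ is real, then $v$ is a multiple of $v_j(1,t_j)$ and $h$ is a multiple of $w_j(1,t_j)$.

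If $\zeta=0$, then only $h_0$ and the $h_{j,1}$ can be nonzero. So $A_2[v,h]=|\xi|^2\sum_j|h_{j,1}|^2$, which vanishes only if $h\in\C f_0$.

If $\xi=0$, then in the same way $A_2[v,h]=|\zeta|^2\sum_j|h_{j,r-1}|^2$, which vanishes only if $h\in\C f_r$.

Every state in $\Sigma_1$ has the form $vv^*\otimes\sigma'$. The three cases therefore give the following conclusion.
\begin{itemize}
\item[$(\ast)$] On $\Sigma_1$ we have $\Tr(A_1\sigma)\geq0$. If equality holds, then $\Tr(A_2\sigma)\geq0$. If equality holds in both, then $\sigma$ is a multiple of $z_j(x,y)z_j(x,y)^*$ for some $j,x,y$.
\end{itemize}
In the language of convex optimization, this is a facial reduction in two steps \cite{bwo}.

\emph{Step 3: the encoder.} Choose distinct positive numbers $b_1,\dots,b_r$ with product $1$, and let $q(x,y)=\prod_l(b_lx-y)$. Thus $q(1,0)^2=q(0,1)^2=1$. Fix $\lambda\in(0,1)$ with $1-\lambda<\varepsilon$. On real binary forms $f$ of degree $2r+2$, define
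$$\mu(f)=f(1,0)+f(0,1),\qquad\nu(f)=\sum_{l=1}^rf(1,b_l).$$
Also choose a real linear functional $\beta$ on these forms with
$$\beta(x^2q^2)=\beta(y^2q^2)=0,\qquad\beta(xyq^2)=\lambda.$$

Let $f$ be a nonzero real form of degree $r+1$ with $\nu(f^2)=0$. Then $f=(ax+by)q$ for some real $a,b$, and $(\mu\pm\beta)(f^2)=a^2+b^2\pm2\lambda ab>0$. By Lemma \ref{lem:pen} there is $R>0$ such that the two functionals $\Lambda_\pm=\mu+R\nu\pm\beta$ are non-negative on squares. A non-negative binary form is a sum of squares. By duality, $\Lambda_\pm$ therefore lie in the closed convex cone generated by the evaluations at points of $\R^2$.

Extend the functionals complex-linearly, and apply them entrywise to the matrices of forms $z_jz_j^*$. The matrix $\mu(z_jz_j^*)$ does not depend on $j$. Set
$$T_0=\mu(z_1z_1^*)+R\sum_{j=1}^s\nu(z_jz_j^*),\qquad T_j=\beta(z_jz_j^*)\quad(1\leq j\leq s).$$
Then $T_0\pm T_j=\Lambda_\pm(z_jz_j^*)+R\sum_{j'\neq j}\nu(z_{j'}z_{j'}^*)$, which is fully separable. Moreover $\Tr(A_1T_j)=\Tr(A_2T_j)=0$ for $0\leq j\leq s$, because $A_1$ and $A_2$ vanish on the curves.

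\emph{Step 4: the decoder.} The forms $|\xi h_0|^2$ and $|\zeta h_r|^2$ restrict to $x^{2r+2}$ and $y^{2r+2}$ on every curve. Now fix $j$, and multiply one of
$$|\xi|^2,\qquad\re(\bar\omega_j\bar\xi\zeta),\qquad|\zeta|^2$$
by one of $\re(\bar h_0h_{j,i})$, $\re(\bar h_rh_{j,i})$, where $1\leq i\leq r-1$. These products vanish on all curves except the $j$-th. On the $j$-th curve they give every remaining monomial of degree $2r+2$. Hence there are Hermitian matrices $W_0^\circ,\dots,W_s^\circ$ such that
$$\langle z_j,W_0^\circ z_j\rangle=\tfrac12(x^2+y^2)q^2,\qquad\langle z_j,W_i^\circ z_j\rangle=\delta_{ij}\,xyq^2\qquad(1\leq i,j\leq s).$$
By the definitions of $\mu$, $\nu$ and $\beta$, the matrix $(\Tr(W_i^\circ T_j))$ equals $\operatorname{diag}(1,\lambda,\dots,\lambda)$.

If $\sigma$ is a multiple of $z_j(x,y)z_j(x,y)^*$, then $g_{W^\circ}(\sigma)$ is a positive multiple of $(\frac12(x^2+y^2)-|xy|)q^2$, so it is non-negative. Fix $\eta>0$ with $\eta|\Tr T_j|<\varepsilon$ for all $j$. Using $(\ast)$, apply Lemma \ref{lem:pen} first on $\{\sigma\in\Sigma_1:\Tr(A_1\sigma)=0\}$ and then on $\Sigma_1$. We obtain $R_2$, and then $R_1$, such that
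$$g_{W^\circ}(\sigma)+\eta+R_2\Tr(A_2\sigma)+R_1\Tr(A_1\sigma)>0\qquad(\sigma\in\Sigma_1).$$
Take $W_0=W_0^\circ+\eta I+R_2A_2+R_1A_1$, and $W_j=W_j^\circ$ for $j\geq1$. This is a $1$-decoder with the required traces.
\end{proof}

\subsection{The $k$-positive case}

\begin{corollary}\label{cor:k}
Let $1\leq k<n$ and $d'=(2k-1)2^{s+1}$. For every $\varepsilon>0$ there are a $k$-encoder $T'$ and a $k$-decoder $W'$ on $\C^n\otimes\C^{d'}$ such that $|\Tr(W_i'T_j')-\delta_{ij}|<\varepsilon$ for $0\leq i,j\leq s$.
\end{corollary}

\begin{proof}
Take $d,T,W$ from Theorem \ref{thm:gadget}. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\C^n\supset\C^2$, and write $\C^{d'}=\C^d\oplus\bigoplus_{a=2}^k(\C^2\otimes\C^d)$. Define an isometry $J:\C^2\otimes\C^d\to\C^n\otimes\C^{d'}$ by
$$J\psi=k^{-1/2}\Big(\psi+\sum_{a=2}^ke_a\otimes\psi^{(a)}\Big),$$
where $\psi^{(a)}$ is the copy of $\psi$ in the summand with index $a$. If a state $\sigma$ has marginal $\sigma_1$ on $\C^2$, then $J\sigma J^*$ has marginal $k^{-1}(\sigma_1+\sum_{a=2}^ke_ae_a^*)$ on $\C^n$. So $J\sigma J^*\in\Sigma_k$ if and only if $\sigma\in\Sigma_1$. In particular, $J$ maps nonzero product vectors to vectors of Schmidt rank $k$, and $T_j'=JT_jJ^*$ defines a $k$-encoder.

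We also have $g_{JWJ^*}(J\sigma J^*)=g_W(\sigma)$. Thus $g_{JWJ^*}$ is non-negative on the states in $\Sigma_k$ that are supported in the range of $J$. By Lemma \ref{lem:pen}, for each $\eta>0$ there is $R$ such that
$$W_0'=JW_0J^*+\eta I+R(I-JJ^*),\qquad W_j'=JW_jJ^*\quad(j\geq1)$$
is a $k$-decoder. Finally $\Tr(W_i'T_j')=\Tr(W_iT_j)+\delta_{i0}\,\eta\Tr T_j$, so it suffices to take $\eta$ small.
\end{proof}

\subsection{Recovering the quantum correlations}

Let $\mathcal K$ be $\mathcal K_{n,k,m}$ with $k<n$ and $m\geq4^{s+2}k^2$, or $\mathcal L_N$ with $N\geq2s+4$. In the second case put $n=2$ and $k=1$. Let $d'$ be as in Corollary \ref{cor:k}.

After reordering the factors, we view $(\C^n\otimes\C^{d'})^{\otimes2}$ as a subspace of the space on which the states of $\mathcal K$ act. In the first case we identify $\C^{d'}\otimes\C^{d'}$ with a coordinate subspace of $\C^m$. In the second case we put the surplus qubits in the state $e_0$. We extend $T_i\otimes T_j$ and $W_i\otimes W_j$ by zero outside this subspace.

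\begin{proposition}\label{prop:dict}
With these conventions,
$$\mathcal Q_s=\{c:\ c_{00}=1\text{ and }\langle B_W(\rho),c\rangle\geq0\text{ for all $\rho\in\mathcal K$ and all $k$-decoders $W$}\}.$$
\end{proposition}

\begin{proof}
The compression of any $\rho\in\mathcal K$ to the subspace passes all $k$-tests. Lemma \ref{lem:dec} therefore gives the inclusion $\subset$.

Suppose that $c_{00}=1$ and $c\notin\mathcal Q_s$. By separation there is a valid $B$ with $\langle B,c\rangle<0$. Take $T,W$ from Corollary \ref{cor:k}, or from Theorem \ref{thm:gadget} if $\mathcal K=\mathcal L_N$. For small $\varepsilon$, equation \eqref{eq:gram} gives $\langle B_W(Y_T(B)),c\rangle<0$. In particular $Y_T(B)\neq0$. By Lemma \ref{lem:enc}, $Y_T(B)$ is then a positive multiple of a state in $\mathcal K$.
\end{proof}

\section{A version of fixed size}\label{sec:fixed}

The games in Theorem \ref{thm:mip} grow with the machine. In this section we show that a single set $\mathcal Q_s$ accounts for all of them.

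\begin{theorem}\label{thm:fixed}
There is an integer $s_0\geq2$ with the following properties.
\begin{enumerate}
\item There is an algorithm that assigns to each Turing machine a rational affine subspace, which meets $\mathcal Q_{s_0}$ if and only if the machine halts.
\item The set $\mathcal Q_{s_0}$ is not semialgebraic.
\item There are symmetries $u_0=1,u_1,\dots,u_{s_0}$ in a tracial algebra such that $(\tau(u_iu_j))\notin\mathcal Q_{s_0}$.
\end{enumerate}
\end{theorem}

\subsection{Clocks and digits}

One real parameter is enough to prescribe a cyclic clock of any length, and another is enough to prescribe a sequence of bits.

\begin{lemma}\label{lem:clock}
Let $S$ be a unitary, $Z$ a projection and $C$ a self-adjoint element in a tracial algebra. Suppose that for some $\alpha>0$,
$$CZ=0,\qquad SCS^*=C-\alpha+Z.$$
Then $\alpha=1/\ell$ for an integer $\ell\geq1$. The projection $S^aZS^{-a}$ depends only on $a$ modulo $\ell$, and these $\ell$ projections are spectral projections of $C$ with sum $1$.
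\end{lemma}

\begin{proof}
Taking traces gives $\tau(Z)=\alpha$, so $Z\neq0$. Let $\Pi_t$ be the spectral projection of $C$ at the point $t$. We have $Z\leq\Pi_0$ and $CS^*=S^*(C-\alpha+Z)$. Hence $S^*ZS\leq\Pi_{1-\alpha}$, and $S^*\Pi_tS\leq\Pi_{t-\alpha}$ for $t\neq0$. Since $C$ is bounded, the sequence $1-\alpha,1-2\alpha,\dots$ must hit $0$, say at $1-\ell\alpha$.

For $1\leq a\leq\ell$ we get $S^{-a}ZS^a\leq\Pi_{1-a/\ell}$. The traces of the left-hand sides add up to $1$, so all these inequalities are equalities. In particular $\tau(\Pi_0)=1/\ell$, which gives $Z=\Pi_0=S^{-\ell}ZS^\ell$.
\end{proof}

\begin{lemma}\label{lem:digits}
Let $f_t$ be projections and let $\epsilon_t\in\{0,1\}$, for $t\geq0$. If $\sum_t3^{-t}(f_t-\epsilon_t1)=0$, then $f_t=\epsilon_t1$ for all $t$.
\end{lemma}

\begin{proof}
A first nonzero term would have norm $3^{-t}$, while the sum of the later terms has norm at most $3^{-t}/2$.
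\end{proof}

\subsection{One system of relations for all games}

Fix real parameters $\mathbf a=(\alpha_1,\alpha_2,\theta_1,\theta_2,\gamma)$. The system $\mathcal R(\mathbf a)$ has twelve unknowns in a tracial algebra. For $i=1,2$ they are a unitary $S_i$, projections $Z_i,P_i,F_i$, and self-adjoint contractions $C_i,H_i$. Write $S=S_1S_2$ and $Z=Z_1Z_2$. The relations are:
\begin{itemize}
\item[(R1)] each of $S_1,Z_1,C_1$ commutes with each of $S_2,Z_2,C_2$;
\item[(R2)] $C_iZ_i=0$ and $S_iC_iS_i^*=C_i-\alpha_i+Z_i$;
\item[(R3)] $P_1,P_2,F_1,F_2$ commute with $C_1$ and $C_2$, and $[P_1,S_2]=[P_2,S_1]=0$;
\item[(R4)] $3H_i=2F_i+S^*H_iS$ and $H_iZ=\theta_iZ$;
\item[(R5)] $F_1P_1P_2=0$ and $F_2(P_1-P_2)=0$;
\item[(R6)] $\tau(P_1)=\gamma$.
\end{itemize}

\begin{proposition}\label{prop:system}
From a game one can compute $\mathbf a\in\mathbb Q^5$ such that the game has a solution in a tracial algebra if and only if $\mathcal R(\mathbf a)$ has one. The same equivalence holds for embeddable algebras.
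\end{proposition}

\begin{proof}
Identify $\mathsf X\times\mathsf A$ with $\{0,\dots,\ell-1\}$, and let $\kappa=|\mathsf X|$. A solution of the game is the same as a family of projections with
\begin{equation}\label{eq:pack}
p_ap_b=0\quad\text{for }(a,b)\in\mathsf E,\qquad\sum_{a=0}^{\ell-1}\tau(p_a)=\kappa.
\end{equation}
Indeed, the first condition makes the projections attached to one question orthogonal. The second condition then forces each of their $\kappa$ sums to equal $1$.

For an integer $t\geq0$, let $a(t)\in\{0,\dots,\ell-1\}$ and $b(t)\in\{0,\dots,\ell\}$ be its residues modulo $\ell$ and $\ell+1$. Every pair of residues occurs. Let $\epsilon_1(t)$ be the indicator of $(a(t),b(t))\in\mathsf E$, and let $\epsilon_2(t)$ be the indicator of $a(t)=b(t)$. Put
$$h_i(t)=\sum_{u\geq0}\frac{2\epsilon_i(t+u)}{3^{u+1}}\in[0,1],\qquad\mathbf a=\Big(\frac1\ell,\ \frac1{\ell+1},\ h_1(0),\ h_2(0),\ \frac\kappa\ell\Big).$$
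The sequences $\epsilon_i$ have period $\ell(\ell+1)$, so $\mathbf a$ is rational and can be computed.

Suppose that \eqref{eq:pack} holds in $\mathcal M$, and work in $M_\ell\otimes M_{\ell+1}\otimes\mathcal M$. On the $i$-th factor, let $S_i$ be the cyclic shift $e_a\mapsto e_{a+1}$, let $Z_i=E_{00}$, and let $C_i=\sum_aa\alpha_iE_{aa}$. Let $F_i$ and $H_i$ be diagonal in $M_\ell\otimes M_{\ell+1}$, with entries $\epsilon_i(t)$ and $h_i(t)$ at the position $(a(t),b(t))$. Finally let
$$P_1=\sum_{a<\ell}E_{aa}\otimes1\otimes p_a,\qquad P_2=\sum_{b<\ell}1\otimes E_{bb}\otimes p_b.$$
Relation (R4) follows from $3h_i(t)=2\epsilon_i(t)+h_i(t+1)$, and the other relations are immediate.

Conversely, take a solution of $\mathcal R(\mathbf a)$ in $\mathcal M$. For integers $a,b$, put $U_{ab}=S_1^aS_2^b$ and
$$Z_{ab}=U_{ab}ZU_{ab}^*=(S_1^aZ_1S_1^{-a})(S_2^bZ_2S_2^{-b}).$$
By Lemma \ref{lem:clock}, $Z_{ab}$ depends only on $a$ modulo $\ell$ and on $b$ modulo $\ell+1$. These projections form a partition of unity in the algebra generated by $C_1$ and $C_2$. In particular $\tau(Z)=1/(\ell(\ell+1))$. On the elements of $\mathcal M$ that commute with $C_1$ and $C_2$, the formula
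$$\pi_{ab}(Y)=U_{ab}^*YU_{ab}Z$$
therefore defines a unital $*$-homomorphism into $Z\mathcal MZ$.

Iterating (R4) gives $H_i=\sum_{t\geq0}2\cdot3^{-t-1}S^{-t}F_iS^t$. Multiplying by $Z$, we find
$$\theta_iZ=\sum_{t\geq0}2\cdot3^{-t-1}\pi_{tt}(F_i).$$
Lemma \ref{lem:digits}, applied in $Z\mathcal MZ$, yields $\pi_{tt}(F_i)=\epsilon_i(t)Z$, that is, $F_iZ_{tt}=\epsilon_i(t)Z_{tt}$. Since $Z_{tt}=Z_{a(t)b(t)}$, we obtain $\pi_{ab}(F_1)=Z$ for $(a,b)\in\mathsf E$, and $\pi_{aa}(F_2)=Z$ for $0\leq a<\ell$.

By (R3), the projection $p_a=\pi_{ab}(P_1)$ does not depend on $b$, and $p_b'=\pi_{ab}(P_2)$ does not depend on $a$. Now (R5) gives $p_a=p_a'$ for $0\leq a<\ell$, and then $p_ap_b=0$ for $(a,b)\in\mathsf E$. Finally, (R6) gives
$$\frac\kappa\ell=\sum_{a=0}^{\ell-1}\sum_{b=0}^{\ell}\tau(P_1Z_{ab})=(\ell+1)\sum_{a=0}^{\ell-1}\tau(p_a)=\frac1\ell\sum_{a=0}^{\ell-1}\frac{\tau(p_a)}{\tau(Z)}.$$
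So \eqref{eq:pack} holds in $Z\mathcal MZ$. Both constructions preserve embeddability.
\end{proof}

\subsection{Reduction to second moments}

It remains to express $\mathcal R(\mathbf a)$ through traces of products of two symmetries. We use a variant of the familiar linearization by matrix amplification; compare \cite{pis}.

\begin{proposition}\label{prop:lin}
There are an integer $s_0\geq2$ and a finite system of affine equations in $(c_{ij})_{0\leq i,j\leq s_0}$, with coefficients in $\mathbb Q[\mathbf a]$, whose solution set $\mathcal A(\mathbf a)$ has the following properties for every $\mathbf a\in\R^5$.
\begin{enumerate}
\item The set $\mathcal A(\mathbf a)$ meets $\mathcal Q_{s_0}$ if and only if $\mathcal R(\mathbf a)$ has a solution in an embeddable algebra.
\item If $\mathcal R(\mathbf a)$ has a solution in a tracial algebra, then $\mathcal A(\mathbf a)$ contains $(\tau(u_iu_j))$ for some symmetries $u_0=1,u_1,\dots,u_{s_0}$ in a tracial algebra.
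\end{enumerate}
\end{proposition}

\begin{proof}
Write each unknown projection as $(1+U)/2$, where $U$ is a unitary subject to $U=U^*$. Write each unknown contraction as $(U+U^*)/2$, where $U$ is a unitary. Then $\mathcal R(\mathbf a)$ asks for a unitary representation $\pi$ of the free group on twelve generators that satisfies finitely many equations
\begin{equation}\label{eq:group}
\sum_{g\in\Gamma}a_g\pi(g)=0,
\end{equation}
together with $\tau(\pi(g_0))=2\gamma-1$. Here $\Gamma$ is a fixed ball in the free group, the coefficients $a_g$ lie in $\mathbb Q[\mathbf a]$, and $g_0$ is the generator attached to $P_1$.

Introduce unknown projections as follows: three projections $e_1,e_2,e_3$; projections $f_{ij}^g$ and $\tilde f_{ij}^g$ for $g\in\Gamma$ and $1\leq i<j\leq3$; and a projection $f^{g,h}$ whenever $g,h,gh\in\Gamma$. Let $s_0$ be their number. Write $t_{ij}^g=2f_{ij}^g-e_i-e_j$, and impose
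\begin{gather}
e_1+e_2+e_3=1,\qquad\tau(f_{ij}^ge_l)=0\quad(l\neq i,j),\label{eq:l1}\\
2\tilde f_{ij}^g-e_i-e_j=\tfrac35(e_i-e_j)+\tfrac45t_{ij}^g,\label{eq:l2}\\
3f^{g,h}=1+t_{12}^g+t_{23}^h+t_{13}^{gh},\label{eq:l3}\\
\sum_{g\in\Gamma}a_gt_{12}^g=0\ \text{ for each equation \eqref{eq:group}},\qquad\tau(t_{12}^{g_0}t_{12}^1)=\tfrac23(2\gamma-1).\label{eq:l4}
\end{gather}
Let $u_1,\dots,u_{s_0}$ be the symmetries $2p-1$, where $p$ runs over these projections, and let $u_0=1$. Each operator equation above has the form $Y=0$, where $Y$ is a real linear combination of the $u_i$. It is equivalent to $\tau(Y^2)=0$. Thus all the conditions are affine equations in $c_{ij}=\tau(u_iu_j)$. Together with $c_{ii}=1$ for $0\leq i\leq s_0$, they define $\mathcal A(\mathbf a)$.

Given a solution $\pi$ in $\mathcal M$, we solve \eqref{eq:l1}--\eqref{eq:l4} in $M_3\otimes\mathcal M$ by taking
$$e_i=E_{ii}\otimes1,\qquad t_{ij}^g=E_{ij}\otimes\pi(g)+E_{ji}\otimes\pi(g)^*.$$
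The right-hand side of \eqref{eq:l2} is then a symmetry of the corner given by $e_i+e_j$. The right-hand side of \eqref{eq:l3} is $VV^*$ for the column $V=(1,\pi(g)^*,\pi(gh)^*)^\top$, which satisfies $V^*V=3$. So $\tilde f_{ij}^g$ and $f^{g,h}$ are projections, as required.

Conversely, suppose that \eqref{eq:l1}--\eqref{eq:l4} hold in $\mathcal M$. By \eqref{eq:l1}, both $e_i-e_j$ and $t_{ij}^g$ are symmetries of the corner given by $e_i+e_j$. Squaring \eqref{eq:l2} shows that they anticommute. Hence $t_{ij}^g=w_{ij}^g+(w_{ij}^g)^*$, where $w_{ij}^g=e_it_{ij}^ge_j$ is a partial isometry from $e_j$ onto $e_i$. In particular $\tau(e_i)=1/3$. The $(1,3)$ entry of the identity $(f^{g,h})^2=f^{g,h}$ reads
$$w_{12}^gw_{23}^h=w_{13}^{gh}.$$
The cases $g=1$ and $h=1$ give $w_{13}^h=w_{12}^hw_{23}^1$ and $w_{23}^h=(w_{12}^1)^*w_{12}^hw_{23}^1$. Substituting back, we see that the unitaries $\pi(g)=w_{12}^g(w_{12}^1)^*$ of $e_1\mathcal Me_1$ satisfy $\pi(g)\pi(h)=\pi(gh)$ whenever $g,h,gh\in\Gamma$. So they come from a representation of the free group. By \eqref{eq:l4}, this representation satisfies \eqref{eq:group} and the trace condition.

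Both constructions preserve embeddability. This proves (2), and (1) follows from Theorem \ref{thm:kps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Part (1) follows from \eqref{eq:halt} and Propositions \ref{prop:system} and \ref{prop:lin}.

For (2), consider the numbers $\alpha_1>0$ such that $\mathcal A(\mathbf a)$ meets $\mathcal Q_{s_0}$ for some choice of the other four parameters. If $\mathcal Q_{s_0}$ were semialgebraic, this set would be semialgebraic too. It is contained in $\{1,1/2,1/3,\dots\}$ by Lemma \ref{lem:clock}. It is infinite, because there are arbitrarily large games with a solution in $\C$. No such subset of $\R$ is semialgebraic.

For (3), take the machine of Theorem \ref{thm:mip}(3). Its subspace $\mathcal A(\mathbf a)$ misses $\mathcal Q_{s_0}$, and it contains a matrix $(\tau(u_iu_j))$ by Proposition \ref{prop:lin}(2).
\end{proof}

\section{Quantum states that pass all tests}\label{sec:proofs}

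We now combine the two constructions. Put $m_0=4^{s_0+2}$ and $N_0=2s_0+4$. Then Proposition \ref{prop:dict} applies, with $s=s_0$, to every set $\mathcal K$ in Theorem \ref{thm:main}.

\subsection{Undecidability}

\begin{lemma}\label{lem:enum}
From any enumeration of a dense set of rational points of $\mathcal K$, one can enumerate the Turing machines that do not halt.
\end{lemma}

\begin{proof}
Enumerate the rational inequalities $\langle B_W(\rho),c\rangle\geq0$, where $\rho$ runs over the given list and $W$ runs over the rational $k$-decoders. By density and Proposition \ref{prop:dict}, these inequalities cut out $\mathcal Q_{s_0}$ inside the compact set $D=\{c:c_{00}=1,\ |c_{ij}|\leq1\}$.

Let $\mathcal A$ be the subspace that Theorem \ref{thm:fixed} assigns to a machine. The machine does not halt if and only if $\mathcal A\cap\mathcal Q_{s_0}=\emptyset$. By compactness, this happens if and only if finitely many of the inequalities already have no common solution in $\mathcal A\cap D$. For each finite list, this can be checked by linear programming.
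\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) For a given output dimension, the existence of maps that detect a rational state is a first-order sentence. So the rational states outside $\mathcal K$ can be enumerated, and membership reduces to the halting problem.

Conversely, $\mathcal K$ is convex and has interior points among the Hermitian matrices of trace one, so its rational points are dense in it. With an oracle for membership, Lemma \ref{lem:enum} enumerates the machines that do not halt. The machines that halt can also be enumerated, so the oracle decides the halting problem.

(2) Let $\rho_*$ be the maximally mixed state. Fix a rational $r_0>0$ such that $\mathcal K$ contains every Hermitian matrix of trace one within trace distance $r_0$ of $\rho_*$. If $0<t<1$ and $\operatorname{dist}(\rho,\mathcal K)<tr_0$, then $(1-t)\rho+t\rho_*\in\mathcal K$ by convexity. An algorithm for the distance would let us enumerate the rational pairs $(\rho,t)$ satisfying this strict inequality. We would then have an enumeration of a dense set of rational points of $\mathcal K$, which is impossible by Lemma \ref{lem:enum}.

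(3) The $k$-decoders form a semialgebraic set. If $\mathcal K$ were semialgebraic, then $\mathcal Q_{s_0}$ would be semialgebraic by Proposition \ref{prop:dict}. This contradicts Theorem \ref{thm:fixed}(2).
\end{proof}

\subsection{Maps with values in a von Neumann algebra}

\begin{proof}[Proof of Theorem \ref{thm:vn}]
Take $u_0,\dots,u_{s_0}\in\mathcal M$ from Theorem \ref{thm:fixed}(3), and put $c_{ij}=\tau(u_iu_j)$. After taking a free product with a $\mathrm{II}_1$ factor, we may assume that $\mathcal M$ is a $\mathrm{II}_1$ factor. Let it act on $L^2(\mathcal M,\tau)$, with trace vector $\psi$. Let $v_j\in\mathcal M'$ be right multiplication by $u_j$, so that $c_{ij}=\langle\psi,u_iv_j\psi\rangle$. Since $c\notin\mathcal Q_{s_0}$, Proposition \ref{prop:dict} provides $\rho\in\mathcal L_N$ and a $1$-decoder $W$ with $\langle B_W(\rho),c\rangle<0$.

Let $d=2^{s_0+1}$, $\mathcal H=\C^d\otimes\C^d\otimes L^2(\mathcal M,\tau)$ and $\mathcal N=M_d\otimes1\otimes\mathcal M$. Define
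$$\Phi(A)=\sum_i\phi_i(A)\otimes1\otimes u_i\in\mathcal N,\qquad\Psi(A)=\sum_j1\otimes\phi_j(A)\otimes v_j\in\mathcal N'.$$
These maps are positive by Lemma \ref{lem:dec}. Number the qubits so that they act on the first two. Evaluate $[(\Phi\cdot\Psi)\otimes\id](\rho)$ on the vector $\Omega\otimes\Omega\otimes\psi$, with the surplus qubits in the state $e_0$. By \eqref{eq:omega} the result is $\langle B_W(\rho),c\rangle<0$.
\end{proof}

It matters here that the two ranges commute on one Hilbert space. A spatial tensor product of positive maps into algebras $\mathcal B(\mathcal H_i)$ detects no state of $\mathcal L_N$, since positivity can be checked after compressing each $\mathcal H_i$ to finite dimensional subspaces.

\subsection{A gap in trace distance}

Theorem \ref{thm:gap} does not need Section \ref{sec:fixed}. We first turn a game into a single inequality with binary outcomes, and then amplify distances by taking tensor powers.

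\begin{lemma}\label{lem:bell}
From a Turing machine $\mathsf M$ one can compute $s\geq2$ and a rational matrix $B=(B_{ij})_{0\leq i,j\leq s}$, with $\sum_{i,j}|B_{ij}|\geq1$, such that the following holds. If $\mathsf M$ does not halt, then $B$ is valid. If $\mathsf M$ halts, then $\langle B,c\rangle=-1/4$ for some $c\in\mathcal Q_s$.
\end{lemma}

\begin{proof}
Take the game of Theorem \ref{thm:mip}, with $|\mathsf X|=\kappa$ and $\mathsf A=\{1,\dots,\mu\}$, and let $s=\kappa\mu$. We may assume $s\geq2$ by adding an answer that always loses. Consider projections $P_v$ on the first factor and $P_v'$ on the second factor of a finite dimensional tensor product, for $v\in\mathsf X\times\mathsf A$, and a unit vector $\psi$. The quantities
$$\Delta=\sum_v\|(P_v-P_v')\psi\|^2+\sum_{(v,w)\in\mathsf E}\|P_vP_w'\psi\|^2,\qquad\Theta=\sum_v\big(\|P_v\psi\|^2+\|P_v'\psi\|^2\big)$$
are linear in the correlation matrix $c$ of the symmetries $2P_v-1$ and $2P_v'-1$. Define $B$ by
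$$\langle B,c\rangle=2\kappa-\Theta+89s^4\Delta-\tfrac14.$$
When all the projections vanish, this exceeds $1$, so $\sum|B_{ij}|\geq1$. If $\mathsf M$ halts, take a matrix solution $(p_v)$, put $P_v=p_v\otimes1$ and $P_v'=1\otimes p_v^\top$, and let $\psi$ be maximally entangled. Then $\Delta=0$ and $\Theta=2\kappa$, so the value is $-1/4$.

Suppose that $\mathsf M$ does not halt, and put $\delta=\sqrt\Delta$. On question $x$, let the first player measure $P_{x1},P_{x2},\dots$ in turn and answer with the first success. If there is no success, the player answers $1$. The Kraus operator for a first success at $a$ is
$$R_{xa}=P_{xa}(1-P_{x,a-1})\cdots(1-P_{x1}).$$
In $R_{xa}\psi$, replace the factors $1-P_{xb}$ by $1-P_{xb}'$ one at a time, starting from the right and commuting each new factor to the left. Then remove the new factors one at a time, using $\|P_{xb}'P_{xa}\psi\|\leq\delta$. Each step changes the vector by at most $\delta$, so $\|(R_v-P_v)\psi\|\leq2\mu\delta$.

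The second player proceeds in the same way, with operators $R_v'$. For $(v,w)\in\mathsf E$ we get $\|R_vR_w'\psi\|\leq5\mu\delta$. The probabilities of having no success, summed over all questions and both players, add up to
$$2\kappa-\sum_v\big(\|R_v\psi\|^2+\|R_v'\psi\|^2\big)\leq2\kappa-\Theta+8s\mu\delta.$$
Since $\mu\leq s$, Theorem \ref{thm:mip}(2) gives $\frac12\leq2\kappa-\Theta+8s^2\delta+25s^4\Delta$. As $8s^2\delta\leq\frac14+64s^4\Delta$, it follows that $\langle B,c\rangle\geq0$.
\end{proof}

\begin{lemma}\label{lem:amp}
Let $\rho$ be an $N$-qubit state, and let $A$ be Hermitian with $\|A\|\leq1$. Suppose that $\Tr(A\sigma)\geq0$ on $\mathcal L_N$ and that $\Tr(A\rho)\leq-\eta<0$. Then for every integer $L\geq1$ and every $\sigma\in\mathcal L_{NL}$,
$$\tfrac12\|\rho^{\otimes L}-\sigma\|_1\geq1-2\exp\big(-\eta^2L/(8\cdot16^N)\big).$$
\end{lemma}

\begin{proof}
Expand $A=\sum_Pa_PP$ in the $4^N$ Pauli strings, so that $|a_P|\leq1$. On each of the $L$ blocks in turn, choose $P$ uniformly at random and measure it qubit by qubit. Record $4^Na_P$ times the product of the signs obtained. This number lies in $[-4^N,4^N]$. Its conditional mean is the expectation of $A$ in the conditional state of the block.

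If the total state lies in $\mathcal L_{NL}$, this conditional state lies in $\mathcal L_N$. Indeed, selecting an outcome on a qubit and tracing out a qubit are both positive maps. So the conditional means are non-negative for $\sigma$, while they are at most $-\eta$ for $\rho^{\otimes L}$. Compare the sum of the records with $-\eta L/2$. By the Azuma--Hoeffding inequality, this test errs with probability at most $\exp(-\eta^2L/(8\cdot16^N))$ on each of the two states.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Compute $s$ and $B$ as in Lemma \ref{lem:bell}. Search for a rational fully separable encoder $T$ and a rational $1$-decoder $W$ on $s+2$ qubits such that, in the notation of \eqref{eq:gram},
$$\sum_{i,j}|(GBG^\top-B)_{ij}|<\tfrac18.$$
The search terminates by Theorem \ref{thm:gadget} and the density of rational tuples. The matrix $Y=Y_T(B)$ is nonzero, since $GBG^\top\neq0$.

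Suppose first that $Y\geq0$, and put $\rho_0=Y/\Tr Y$. If $\mathsf M$ does not halt, then $\rho_0\in\mathcal L_{2s+4}$ by Lemma \ref{lem:enc}. All tensor powers of $\rho_0$ then pass all products of positive maps as well. If $\mathsf M$ halts, take $c$ from Lemma \ref{lem:bell}. The matrix $A=\sum_{i,j}c_{ij}W_i\otimes W_j$ is non-negative on $\mathcal L_{2s+4}$ by Lemma \ref{lem:dec}. It satisfies
$$\Tr(A\rho_0)\leq-\frac1{8\Tr Y},\qquad\|A\|\leq\Big(\sum_i\|W_i\|\Big)^2.$$
These bounds do not involve $c$. So we can compute, without knowing whether $\mathsf M$ halts, an integer $L$ for which Lemma \ref{lem:amp} gives distance at least $1-\varepsilon$ in the halting case. We output $\rho_0^{\otimes L}$.

If $Y$ is not positive, then $B$ is not valid, so $\mathsf M$ halts. In this case we output a large enough power of the two-qubit singlet. Lemma \ref{lem:amp} applies with $A$ equal to the swap, which is non-negative on states with positive partial transpose.
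\end{proof}

The constants $m_0$ and $N_0$ given by our proof are very large, and we have not tried to reduce them. Also, in the three-party statement the third party is left untouched. Our argument does not cover the case where a positive map acts on all three parties.

\begin{question}
Is $\mathcal L_3$ semialgebraic? For three parties of arbitrary finite dimensions, is it decidable whether a rational state stays positive under all products $\Phi_1\otimes\Phi_2\otimes\Phi_3$ of positive maps?
\end{question}

\end{document}
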